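# Minor First, Major Last or Never: Sharp Laws for Sharpness-Aware Minimization on Multi-Point Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_2$ Sharpness-Aware Minimization (SAM) on two-layer linear diagonal networks with logistic loss. Moon, Si and Yun (2026) showed that, for one example and a uniform balanced initialization, SAM can amplify minor features before major ones. We treat almost every dataset and initialization direction, provided the perturbation radius times the spread of the data is small. There is a unique critical initialization scale. Below it the weights collapse in finite time, and just above it they align with the weakest feature. If that feature separates the data, SAM then visits an explicit sequence of restricted max-margin classifiers, and we determine the trajectory in logarithmic coordinates up to a bounded error, uniformly over all time. Otherwise, for small radii and an open interval of scales, SAM stops in finite time at a predictor that uses only the weakest feature. For one example the results hold for every radius and show that amplification diverges at the threshold, with an exact exponent.

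## 1 Introduction

SAM (Foret et al., 2021) evaluates the gradient at an adversarially perturbed parameter. This affects which features a network learns, and in what order. Moon et al. (2026) isolated a clean instance, which they named *sequential feature amplification*. On a depth-2 diagonal network, $\ell_2$-SAM can first rely on the smallest coordinates of the data and only later on the largest.

Their analysis concerns one example $\mu$, with $0<\mu_1<\dots<\mu_d$, and both layers initialized at $\alpha\mathbf 1$. Their Theorem 4.4 divides the scale $\alpha$ into three regimes according to which coordinate has the largest *instantaneous growth rate*. Their Theorem 4.5 states a lower bound on the ratio of a minor coefficient to the major one. This bound stays finite throughout its range.

Three questions remain. Does the predictor itself align with each feature in turn? How large is the amplification? What happens with several examples or unbalanced layers, where the evidence so far is experimental? We answer all three near the threshold. With several examples a new outcome appears: the major features may never be learned.

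### 1.1 Summary of Contributions

Let $\rho$ be the perturbation radius and $\Delta$ the largest distance of a signed example from the mean. We assume that $\rho\Delta$ is below a constant. This covers a generic dataset with a small fixed radius, and also any radius with clustered data. One example is the case $\Delta=0$.

- **Threshold.** A unique scale $\alpha_c$ separates collapse from escape. The critical trajectory converges to a point on the minor axis (Theorem 3.1).
- **Major last.** If the minor feature separates the data, every $\alpha>\alpha_c$ leads to the $\ell_1$ max-margin direction. As $\alpha\downarrow\alpha_c$, we find all intermediate directions, switching times and amplification exponents (Theorem 4.1 and Corollary 4.2).
- **Major never.** If it does not, and $\rho$ is small, SAM started just above $\alpha_c$ stops at the best predictor supported on that feature (Theorem 4.4).
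- **All scales.** In the setting of Moon et al., we describe the path of the dominant coordinate for every $\alpha>\alpha_c$ outside $d-1$ transition values (Theorem 4.3).

### 1.2 Related Work

**Implicit bias on diagonal networks.** Gradient descent at depth two favors the $\ell_1$ max-margin classifier (Gunasekar et al., 2018; Moroshko et al., 2020). In regression with vanishing initialization, gradient flow jumps between saddles, following a piecewise linear process in logarithmic coordinates (Berthier, 2023; Pesme and Flammarion, 2023). Our recursion is modeled on that idea. Here, however, the initialization does not vanish, the small coordinates are produced by SAM itself, and the stages are directions at infinity. Our entropy estimate is the usual mirror descent device; see Chizat and Bach (2020) for mirror methods in margin maximization.

**Sharpness-Aware Minimization.** Andriushchenko and Flammarion (2022) analyze SAM on diagonal networks with squared loss. Springer et al. (2024) show that SAM suppresses well-learned features. Compagnoni et al. (2023) and Kim et al. (2023) observed that saddles can attract SAM. Theorem 4.4 uses this local effect and identifies the saddle that the trajectory reaches. From Moon et al. (2026) we take the time rescaling, the integrated formula (5), and the idea of finding a threshold by connectedness. The proofs below do not depend on their theorems.

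## 2 Preliminaries

**Model and algorithm.** Norms are Euclidean unless marked, $\odot$ is the entrywise product, and $\sigma$ is the sigmoid. For $\theta=(w^{(1)},w^{(2)})\in(\mathbb R^d)^2$, let
$$\beta=w^{(1)}\odot w^{(2)},\qquad \mathcal L(\theta)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_i\langle\beta,x_i\rangle}\big).$$
The $\ell_2$-SAM flow is
$$\frac{d\theta}{d\tau}=-\nabla\mathcal L\Big(\theta+\rho\frac{\nabla\mathcal L(\theta)}{\|\nabla\mathcal L(\theta)\|}\Big).$$
It stops if it reaches a point with $\nabla\mathcal L=0$.

**Modes.** The flow commutes with the orthogonal change of variables $v_{\pm j}=(w^{(1)}_j\pm w^{(2)}_j)/\sqrt2$. We call the indices $\pm j$ *modes*, and call $+j$ and $-j$ *mirrors* of each other. Put $b=v\odot v/2$ and $z_{i,\pm j}=\pm y_ix_{ij}$. Then $\beta_j=b_{+j}-b_{-j}$, and example $i$ has margin $\langle z_i,b\rangle$.

A mode that starts at zero stays there, and $\mathcal L$ is even in each $v_k$. We therefore keep only the set $K$ of initially nonzero modes, and write without loss of generality
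$$v(0)=\alpha a,\qquad a\in\mathbb R^K_{>0}.$$
A Gaussian initialization has all $2d$ modes almost surely. The setting of Moon et al. has $N=1$, $K=\{+1,\dots,+d\}$, $a=\sqrt2\,\mathbf 1$ and $b=\beta$.

Let $Z$ be the matrix with rows $z_i\in\mathbb R^K$, and set
$$\mu=\frac1N\sum_iz_i,\qquad \Delta=\max_i\|z_i-\mu\|,\qquad p=\frac b{\|b\|_1}.$$

**Rescaled flow.** Define
$$\lambda(v)=\frac1N\sum_i\sigma(-\langle z_i,b\rangle),\qquad q_i(v)=\frac{\sigma(-\langle z_i,b\rangle)}{N\lambda(v)},\qquad m(v)=Z^\top q(v).$$
Then $q$ is a probability vector, $m(0)=\mu$, and $-\nabla\mathcal L=\lambda\, m\odot v$. The ascent point is $\hat v=v-\rho\,m\odot v/n$, where $n=\|m\odot v\|$. Hats denote evaluation at $\hat v$. In the time $t$ given by $dt=\hat\lambda\,d\tau$, the flow is
$$\dot v_k=\hat m_k\Big(1-\frac{\rho m_k}{n}\Big)v_k.\tag{1}$$

**Restricted margins.** For $A\subseteq K$, let $\Sigma_A$ be the probability vectors supported on $A$. Put $\gamma(p)=\min_i(Zp)_i$ and
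$$\gamma_A=\max_{p\in\Sigma_A}\gamma(p)=\min_q\max_{k\in A}(Z^\top q)_k,\tag{2}$$
where $q$ ranges over probability vectors on the examples. When $\gamma_A>0$, a maximizer is an $\ell_1$ max-margin classifier among those using only the modes in $A$.

We make two standing assumptions.

**Assumption 2.1.** The vector $\mu$ has no zero entry and at least one positive entry. Its smallest positive entry belongs to a single mode, called the *minor mode* and relabeled $1$.

If some $z_{i1}<0$, then $\mathcal L(xe_1)$ is strictly convex and coercive in $x^2$, and initially decreasing. It then has a unique minimizer $v^*=x^*e_1$ with $x^*>0$.

**Assumption 2.2.**

(a) Whenever $\gamma_A>0$, both optimizers $p_A,q_A$ in (2) are unique.

(b) No $z_{i1}$ is zero. If some $z_{i1}<0$, then $m_k(v^*)\ne0$ for every $k$ other than $1$ and its mirror.

Both assumptions hold for almost every dataset for which $\mu$ has a positive entry (Appendix D).

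## 3 The Critical Initialization Scale

For $\alpha>\alpha_c$ we write
$$\alpha=(1+\delta)\alpha_c,\qquad \Lambda=\log(1/\delta).$$
Estimates involving $\delta$ are asserted for all sufficiently small $\delta>0$. Their constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, may depend on the data, $a$ and $\rho$. They never depend on $\delta$ or $t$.

Define the *suppression exponents*
$$\zeta_k=\frac{\mu_k}{\mu_1}\Big(\frac{m_k(\rho e_1)}{m_1(\rho e_1)}-1\Big).$$
Thus $\zeta_1=0$, and $\zeta_k=\mu_k(\mu_k-\mu_1)/\mu_1^2$ when $\Delta=0$.

**Theorem 3.1.** *Fix $\mu$, $a$ and $\bar\rho>0$. There is $\epsilon_0>0$ such that the following holds for every dataset with mean $\mu$ and every $\rho\in(0,\bar\rho]$ with $\rho\Delta\le\epsilon_0$. We have $\zeta_k>0$ for $k\neq1$, and there is $\alpha_c>0$ with these properties.*

- ***(Collapse)*** *If $\alpha<\alpha_c$, then $v$ reaches $0$ in finite time.*
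- ***(Critical scale)*** *If $\alpha=\alpha_c$, then $v(t)\to\rho e_1$.*
- ***(Escape)*** *If $\alpha>\alpha_c$, then $v_1(t)>\rho$ for some $t$.*

*Moreover, there are a constant $r\in(0,\frac12)$ and a time $T=\Lambda/\mu_1+O(1)$ such that $v_1(T)=(1+r)\rho$ and*
$$v_k(t)\asymp e^{-\mu_1\zeta_kt}\qquad(0\le t\le T,\ k\in K).\tag{3}$$

The proof is in Appendix A. At $\rho e_1$ the ascent step lands exactly on the origin, so this point is an equilibrium. It repels along the minor axis and attracts in every other direction. A nearly critical trajectory lingers there and leaves with mode $k$ suppressed to size $\delta^{\zeta_k}$.

## 4 Sequential Feature Amplification

Throughout this section the hypotheses of Theorem 3.1 are in force.

### 4.1 When the Minor Feature Separates the Data

Suppose that $\gamma_0:=\min_iz_{i1}>0$. We define a continuous piecewise linear path $\phi:[0,\infty)\to\mathbb R^K$, and write $\Phi=\max_k\phi_k$.

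1. For $s\le s_0:=1/\mu_1$, set $\phi_k(s)=-\mu_1\zeta_ks$.
2. Given $s_l<\infty$, let $A_l=\{k:\phi_k(s_l)=\Phi(s_l)\}$ and continue by
$$\phi(s)=\phi(s_l)+(s-s_l)Z^\top q_{A_l}.$$
Let $s_{l+1}\in(s_l,\infty]$ be the first time at which a mode outside $A_l$ attains the maximum.

We call $p_{A_l}$ the $l$-th *stage* and put $t_l=\Lambda s_l$.

**Theorem 4.1.** *Suppose that $\gamma_0>0$. There are finitely many stages. The first is $e_1$, the last is the max-margin solution $p_K$, and their margins strictly increase. Furthermore:*

*(a) For every $\alpha>\alpha_c$, the flow exists for all time, $\mathcal L\to0$, and $p(t)\to p_K$.*

*(b) Uniformly over all $t\ge0$ and $k\in K$,*
$$\log v_k(t)=\Lambda\,\phi_k(t/\Lambda)+O(1).$$

*(c) For $t_l\le t<t_{l+1}$,*
$$\|p(t)-p_{A_l}\|\le C\big(e^{-c(t-t_l)}+e^{-c(t_{l+1}-t)}\big).$$

*(d) For each fixed $s>s_0$, the original time at $t=\Lambda s$ satisfies $\log\tau\asymp\delta^{-2\Phi(s)}$, with constants that may depend on $s$.*

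The proof is in Appendix B. Part (a) derives vanishing loss and directional convergence, both of which are hypotheses in Theorem 4.2 of Moon et al. Part (b) determines every amplification ratio:
$$\sup_t\frac{b_j(t)}{b_k(t)}\asymp\delta^{-2\sup_s(\phi_j(s)-\phi_k(s))}$$
whenever the exponent is finite.

Stages need not be coordinate directions. For $z_1=(1,4)$ and $z_2=(2,0)$, they are $e_1$ and $(4/5,1/5)$. On clustered data, however, the full minor-to-major order appears.

**Corollary 4.2.** *Suppose that the positive entries of $\mu$ are $\mu_1<\dots<\mu_d$. There is $\Delta_0=\Delta_0(\mu,a,\bar\rho)>0$ such that, for $\Delta\le\Delta_0$ and $\rho\le\bar\rho$, the stages are exactly $e_1,e_2,\dots,e_d$, and $\sup_t b_j/b_d\asymp\delta^{-2(\zeta_d-\zeta_j)}$ for $1\le j\le d$.*

*In particular, for one example and any $\rho>0$,*
$$\sup_t\frac{b_j(t)}{b_d(t)}\asymp(\alpha-\alpha_c)^{-2(\mu_d-\mu_j)(\mu_d+\mu_j-\mu_1)/\mu_1^2}.\tag{4}$$
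*In that case the switch from $e_j$ to $e_{j+1}$ occurs at $t=\Lambda(\mu_j+\mu_{j+1})/\mu_1^2+O(1)$, when $\|b\|_1\asymp\delta^{-2\mu_j\mu_{j+1}/\mu_1^2}$.*

So the predictor aligns arbitrarily well with every feature in turn, each time with an arbitrarily large unnormalized margin. This includes unbalanced and random initializations.

In the setting of Moon et al., $\alpha_c$ is their threshold $\alpha_1$. Their bound $\mathrm{LB}_j(\alpha)$ has a pole of the same order as (4), but at a point $\alpha_0<\alpha_1$ outside its range. It therefore remains bounded as $\alpha\downarrow\alpha_1$. Estimate (4) shows that the true ratio diverges there, and gives matching upper and lower bounds.

### 4.2 One Example at Every Initialization Scale

**Theorem 4.3.** *Let $N=1$, $0<\mu_1<\dots<\mu_d$ with $d\ge2$, $w^{(1)}(0)=w^{(2)}(0)=\alpha\mathbf 1$, and $\rho>0$. There are thresholds*
$$\alpha_c=\alpha^{(0)}<\alpha^{(1)}<\dots<\alpha^{(d-1)}=\frac{\rho(\mu_{d-1}+\mu_d)}{\sqrt2\|\mu\|}<\alpha^{(d)}=\infty$$
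*with the following property. For $\alpha\in(\alpha^{(j-1)},\alpha^{(j)})$, the dominant index $\arg\max_k\beta_k(t)$, $t>0$, descends in unit steps to $j$ and then climbs in unit steps to $d$. Either phase may be empty.*

The proof is in Appendix C. Proposition 4.6 of Moon et al. gives a staircase in $\alpha$ for the maximizer of their lower bound. Theorem 4.3 gives one for the weakest feature that ever dominates the actual predictor.

### 4.3 When the Minor Feature Does Not Separate the Data

**Theorem 4.4.** *Suppose that $z_{i1}<0$ for some $i$. There is $\rho_0>0$, depending on the data and on $a$, such that every $\rho\le\rho_0$ admits a $\delta_0>0$ with the following property. For all $\alpha\in(\alpha_c,(1+\delta_0)\alpha_c)$, the flow stops in finite time at a critical point of $\mathcal L$ whose predictor is exactly that of $v^*$.*

The proof is in Appendix D. The final predictor has one nonzero coefficient, on the minor feature, and it misclassifies every example with $z_{i1}<0$. This happens even when the major feature alone separates the data. The outcome is not caused by our stopping convention: the proof shows that $\|\nabla\mathcal L\|$ decreases at a fixed rate at all nearby noncritical points, so no continuation can move away through them.

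## 5 Conclusion

Near the critical scale, SAM suppresses every mode except the weakest. Whether the others recover depends on whether that mode separates the data. If it does, a finite sequence of linear programs describes the whole trajectory. If it does not, SAM with a small radius stops at a one-feature predictor.

The results concern continuous time and depth two. For multi-point data they require $\rho\Delta$ to be small, and we have not estimated $\epsilon_0$ or $\delta_0$. Large radii on widely spread data, and discrete steps, remain open.

## A The Critical Scale: Proof of Theorem 3.1

Put $u=v/\rho$ and $\kappa=\alpha/\rho$. Then $u(0)=\kappa a$ and
$$\dot u=F(u):=m(\rho\hat u)\odot\hat u,\qquad \hat u=u-\frac{m(\rho u)\odot u}{\|m(\rho u)\odot u\|}.$$
By (1), $F_k(u)=h_k(u)u_k$, where $h_k=\hat m_k(1-m_k/\|m\odot u\|)$. Let $F^0$ be the field obtained by replacing $m$ with the constant $\mu$. We first classify the solutions of $F^0$, and then transfer the classification by a standard invariant cone argument.

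**Step 1: $F$ is close to $F^0$.** As a function of $b$, the vector $m$ has Jacobian
$$-\operatorname{Cov}_{i\sim q}\big(z_i,\ \sigma(\langle z_i,b\rangle)z_i\big).$$
The first argument is within $\Delta$ of $\mu$. The second is within $\Delta(1+\|\mu\|\|b\|)$ of $\sigma(\langle\mu,b\rangle)\mu$. By Cauchy–Schwarz, the Jacobian has norm at most $\Delta^2(1+\|\mu\|\|b\|)$.

Since $b=\rho^2u\odot u/2$, it follows that $m(\rho\,\cdot)-\mu=O(\rho^2\Delta^2)$ in $C^1$ on each bounded set. The constant depends only on that set, $\mu$ and $\bar\rho$. Hence $F\to F^0$ in $C^1$ on compact subsets of $\mathbb R^K\setminus\{0\}$ as $\rho\Delta\to0$. Also $\zeta_k\to\mu_k(\mu_k-\mu_1)/\mu_1^2$, which is positive for $k\ne1$ by Assumption 2.1.

For small $\epsilon_0$ and $\|u\|\le1$, all ratios $m_k/\mu_k$ and $\hat m_k/\mu_k$ lie in $[\frac12,2]$. Therefore
$$\frac d{dt}\|u\|=\frac{\sum_k\hat m_ku_k^2}{\|u\|}-\frac{\sum_k\hat m_km_ku_k^2}{\|u\|\,\|m\odot u\|}\le2\|\mu\|_\infty\|u\|-\frac{\min_k\mu_k^2}{8\|\mu\|_\infty}.$$
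So there is $r_0=r_0(\mu)\in(0,1)$ such that, under either field, a solution entering $\{\|u\|<r_0\}$ stays there and reaches $0$ in finite time. The original time is also finite, because $\lambda$ is bounded below on bounded sets.

**Step 2: Solutions of $F^0$.** Put $\nu=\|\mu\odot u\|$ and $I(t)=\int_0^t\nu^{-1}$. Then
$$u_k(t)=\kappa a_k\exp\big(\mu_kt-\mu_k^2I(t)\big).\tag{5}$$
Thus $I$ solves the scalar equation
$$\dot I=\kappa^{-1}\Big(\sum_k\mu_k^2a_k^2e^{2\mu_kt-2\mu_k^2I}\Big)^{-1/2},\qquad I(0)=0.$$
By scalar comparison, increasing $\kappa$ does not shorten the lifespan, strictly decreases $I(t)$ for $t>0$, and increases every $u_k(t)/\kappa$.

Since $\nu\ge\mu_1u_1$, we have $\dot u_1\ge\mu_1(u_1-1)$. So $\{u_1>1\}$ is forward invariant. Consequently, the values of $\kappa$ whose solutions enter $\{\|u\|<r_0\}$ form an open interval $(0,\kappa')$. Those whose solutions enter $\{u_1>1\}$ form an open interval $(\kappa'',\infty)$. Here $0<\kappa'\le\kappa''<\infty$.

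Let $\kappa\in[\kappa',\kappa'']$. Its solution satisfies $u_1\le1$ and $\|u\|\ge r_0$, and is global because $F^0$ has linear growth. By (5), $I\ge t/\mu_1-C$. Hence
$$u_k\le Ce^{-\mu_k(\mu_k-\mu_1)t/\mu_1}\to0\qquad(k\ne1).$$
It follows that $\liminf u_1\ge r_0$ and $\dot u_1=\mu_1(u_1-1+o(1))$. If $u_1\le1-\epsilon$ at a sufficiently late time, it would keep decreasing at a fixed rate, which is impossible. So $u\to e_1$.

Letting $t\to\infty$ in $u_1(t;\kappa'')\ge(\kappa''/\kappa')u_1(t;\kappa')$ now gives $\kappa'=\kappa''=:\kappa_0$.

Finally, let $D=-\kappa\,\partial_\kappa I\ge0$. Formula (5) gives $\kappa\,\partial_\kappa u_k=(1+\mu_k^2D)u_k>0$. Thus at $\kappa_0$, for $k\ne1$,
$$0<\frac{\partial_\kappa u_k}{\partial_\kappa u_1}\le\max\Big(1,\frac{\mu_k^2}{\mu_1^2}\Big)\frac{u_k}{u_1}\longrightarrow0.\tag{6}$$

**Step 3: An invariant cone.** Write $u-e_1=(\xi,\eta)$, where $\xi=u_1-1$. The point $e_1$ is an equilibrium of both fields. The matrix $DF^0(e_1)$ is diagonal, with first entry $\mu_1$ and remaining entries $-\mu_k(\mu_k-\mu_1)/\mu_1<0$.

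Choose $r<\frac12$, then $r'\le r$, and then $\epsilon_0$, so small that both fields have the following properties on $B=\{|\xi|\le r,\ \|\eta\|\le r'\}$:

1. The Jacobian is within $\mu_1/4$ of $DF^0(e_1)$ in operator norm.
2. $h_k<0$ for all $k\ne1$.
3. Every solution starting on the face $\xi=-r$ reaches $0$.

Property 3 follows from continuous dependence and Step 1. Indeed, the $F^0$-solution from $(1-r)e_1$ obeys $\dot u_1=\mu_1(u_1-1)$ and enters $\{\|u\|<r_0\}$.

Let $(X,Y)$ be the difference of two solutions in the convex set $B$, split into its $\xi$ and $\eta$ parts. In the cone $\mathcal C=\{X>\|Y\|\}$, property 1 gives
$$\dot X\ge\tfrac12\mu_1X,\qquad \langle Y,\dot Y\rangle\le\tfrac12\mu_1X^2.\tag{7}$$
So $X^2-\|Y\|^2$ does not decrease. While both solutions remain in $B$, their difference stays in $\mathcal C$ and $X$ grows exponentially.

By property 2, $\eta$ decays exponentially in $B$. A solution from the interior can therefore leave only through $\xi=\pm r$. It crosses these faces transversally, by (7) with $e_1$ as one of the two solutions. The same comparison shows that a solution staying in $B$ forever has $|\xi|\le\|\eta\|$. Such a solution converges exponentially to $e_1$.

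**Step 4: The threshold for $F$.** By Step 2 and (6), we can fix $T_0$ and $\kappa_-<\kappa_0<\kappa_+$ with two properties. First, the $F^0$-solution at $\kappa_0$ stays in $B$ after $T_0$. Second,
$$u(T_0;\kappa)\in\operatorname{int}B,\qquad\partial_\kappa u(T_0;\kappa)\in\mathcal C\qquad(\kappa_-\le\kappa\le\kappa_+).$$
For small $\epsilon_0$, the second property also holds under $F$. Since $\mathcal C$ is convex, for any two parameters in this interval the difference of the solutions (larger parameter minus smaller) lies in $\mathcal C$ at time $T_0$.

Under $F^0$, comparison with $\kappa_0$ shows that the solutions at $\kappa_\pm$ leave $B$ through $\xi=\pm r$. By transversality, the same holds under $F$ for small $\epsilon_0$. The parameters that leave through the two faces form disjoint relatively open sets. By connectedness, some $\kappa_c\in(\kappa_-,\kappa_+)$ has an $F$-solution $u^c$ that never leaves $B$ after $T_0$. This solution converges exponentially to $e_1$.

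Now compare with $u^c$ using (7). Parameters in $[\kappa_-,\kappa_c)$ leave through $\xi=-r$ and collapse. Parameters in $(\kappa_c,\kappa_+]$ leave through $\xi=r$ and so reach $u_1>1$.

Parameters with $\kappa\|a\|<r_0$ collapse, and those with $\kappa a_1>1$ start with $u_1>1$. All remaining parameters lie in a compact set that excludes $\kappa_0$. For these, Step 2 and continuous dependence give entry into $\{\|u\|<r_0\}$ if $\kappa\le\kappa_-$, and into $\{u_1>1\}$ if $\kappa\ge\kappa_+$, after one more reduction of $\epsilon_0$. This proves the three cases with $\alpha_c=\rho\kappa_c$.

**Step 5: The passage time.** Let $u$ be the solution at $(1+\delta)\kappa_c$. Let $T$ be its first exit time from $B$ after $T_0$, and let $(X,Y)=u-u^c$. Then $X(T_0)\asymp\delta$. Also $X(T)=r-\xi^c(T)\asymp1$, because $|\xi^c|\le\|\eta^c(T_0)\|<r$.

By (7), $X(t)\le2re^{-\mu_1(T-t)/2}$. Hence $E=\|u-e_1\|+\|u^c-e_1\|$ satisfies $\int_{T_0}^TE=O(1)$.

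At $e_1$ we have $\hat u=0$ and $\hat m=\mu$, and nearby $\hat u_1=\xi+O(\|\eta\|^2)$. Therefore $\nabla F_1(e_1)=\mu_1e_1$ and $h_k(e_1)=-\mu_1\zeta_k$. Smoothness of $F$ and the bound $\|Y\|<X$ give
$$\frac d{dt}\log X=\mu_1+O(E),\qquad\frac d{dt}\log u_k=-\mu_1\zeta_k+O(E).$$
Integration gives $T=\Lambda/\mu_1+O(1)$ and (3) on $[T_0,T]$. On the fixed interval $[0,T_0]$, (3) follows from continuity and positivity. ∎

## B The Stages: Proofs for Section 4.1

### B.1 Proof of Theorem 4.1

**Step 1: The recursion.** Since $\zeta_k>0$ for $k\ne1$, we have $A_0=\{1\}$ and $\gamma_{A_0}=\gamma_0>0$.

Suppose that $\gamma_{A_l}>0$, and let $S$ be the support of $p_{A_l}$. During stage $l$, all modes in $A_l$ have slope at most $\gamma_{A_l}$. By complementary slackness, those in $S$ have exactly this slope. So $\Phi$ has slope $\gamma_{A_l}$ and is attained on $S$ throughout the stage.

If $s_{l+1}<\infty$, then $S\subseteq A_{l+1}$, and so $\gamma_{A_{l+1}}\ge\gamma_S=\gamma_{A_l}$. Suppose equality held. Then $q_{A_l}$ and $q_{A_{l+1}}$ would both be optimal for $S$, and hence equal. But the mode $k\in A_{l+1}$ that has just caught up satisfies $(Z^\top q_{A_l})_k>\gamma_{A_l}$, a contradiction.

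The margins therefore strictly increase, and the recursion ends. In the last stage no slope exceeds $\gamma_{A_l}$. By (2), $\gamma_{A_l}=\gamma_K$, and so $p_{A_l}=p_K$.

**Step 2: Estimates after escape.** Everywhere $m_1,\hat m_1\ge\gamma_0$ and $n\ge m_1v_1$. Thus
$$\dot v_1\ge\gamma_0(v_1-\rho)\qquad\text{whenever }v_1\ge\rho.$$
Once $v_1>\rho$, the gradient never vanishes. The field has linear growth, so the solution is global in $t$. It is also global in $\tau$, since $\tau\ge t$.

Put $\omega(t)=e^{-\gamma_0(t-t_0)}$. By Theorem 3.1, $v_1\ge c$ for all $t\geq0$, and $v_1\ge c/\omega$ for $t\ge t_0$. In particular, (1) shows that $\log v$ is Lipschitz in $t$, uniformly in $\delta$. Together with (3) and $T=t_0+O(1)$, this proves (b) on $[0,t_0]$.

For $t\ge t_0$, we claim that
$$\frac d{dt}\log v=Z^\top\hat q+O(\omega),\qquad\frac d{dt}\log\|v\|\le\gamma(p)_++O(\omega),\tag{8}$$
where $x_+=\max(x,0)$. The first estimate follows from (1) and $1/n=O(\omega)$. It implies $\frac d{dt}\log\|v\|=\hat q^\top Zp+O(\omega)$.

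For the second estimate, consider the perturbed margins
$$f=Z\hat b=\tfrac12\|v\|^2\big(Zp+O(\omega)\big),\qquad f_*=(\min_if_i)_+.$$
Since $\sum_i\sigma(-f_i)\ge\sigma(-f_*)\ge e^{-f_*}/2$, we have $\hat q_i\le2e^{-(f_i-f_*)}$. Using $xe^{-x}\le1/e$ gives $\hat q^\top f\le f_*+N$. Dividing by $\|v\|^2/2$ proves (8).

**Step 3: An entropy inequality.** Let $\gamma_A>0$, and put $\varepsilon_A(p)=\sum_{k\notin A}p_k$. A piecewise linear concave function on a polytope with a unique maximizer falls off at least linearly with the distance from that maximizer. Apply this to both problems in (2). Since $\gamma$ is Lipschitz and $p$ is within $2\varepsilon_A(p)$ of $\Sigma_A$, we obtain
$$\gamma(p)_+\le\gamma_A-c\|p-p_A\|+C\varepsilon_A(p),\tag{9}$$
$$\max_{k\in A}(Z^\top q)_k\ge\gamma_A+c\|q-q_A\|.\tag{10}$$
The positive part in (9) is covered by taking $c\le\gamma_A/2$.

Let
$$V=\mathrm{KL}(p_A\,\|\,p)=\text{const}+2\log\|v\|-2\langle p_A,\log v\rangle.$$
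Since $\hat q^\top Zp_A\ge\gamma_A$, estimates (8) and (9) give
$$\dot V\le-c\|p-p_A\|+C(\omega+\varepsilon_A).\tag{11}$$
On any interval where $V=O(1)$, the entries of $p$ on the support of $p_A$ are bounded below. There $V\le C\|p-p_A\|$, and so
$$\dot V\le-cV+C(\omega+\varepsilon_A).\tag{12}$$

To prove (a), fix any $\alpha>\alpha_c$ and replace $t_0$ by a time at which $v_1>\rho$. The estimates (8)–(12) then hold with constants depending on $\alpha$. Take $A=K$, so that $\varepsilon_A=0$. By (11), $V$ is bounded, and by (12), $V\to0$. Hence $p\to p_K$, and all the margins $\frac12\|v\|^2(Zp)_i$ tend to infinity.

**Step 4: Induction over the stages.** Assume (b) holds at $t_l$, and let $A=A_l$. Then
$$\log v_k(t_l)=\log\|v(t_l)\|+O(1)\qquad(k\in A),$$
and so $V(t_l)=O(1)$.

Put $\varepsilon(t)=\varepsilon_A(p(t))$, except in the last stage, where we put $\varepsilon=0$. Estimates (9), (11) and (12) hold with $\varepsilon$ in place of $\varepsilon_A$. In the last stage this is because $p_A=p_K$ and $\gamma_A=\gamma_K$.

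Let $t'$ be the supremum of the times $t\le t_{l+1}$ with $\int_{t_l}^t\varepsilon\le1$. For $t_l<t<t'$, let $\bar q$ be the average of $\hat q$ over $[t_l,t]$. By (8) and (9), every $k\in A$ satisfies
$$
\begin{aligned}
(t-t_l)(Z^\top\bar q)_k&=\log\frac{v_k(t)}{v_k(t_l)}+O(1)\\
&\le\log\frac{\|v(t)\|}{\|v(t_l)\|}+O(1)\le\gamma_A(t-t_l)+O(1).
\end{aligned}
$$
By (10), $(t-t_l)\|\bar q-q_A\|=O(1)$. Substituting this into the integral of the first estimate in (8) proves (b) on $[t_l,t')$ for *all* modes. In the last stage $t'=\infty$, so (b) holds throughout that stage.

In any other stage, take $k\notin A$. The function $\Phi-\phi_k$ is affine on $[s_l,s_{l+1}]$, positive at $s_l$ and nonnegative at $s_{l+1}$. It is therefore at least $c(s_{l+1}-s)$. By (b),
$$\varepsilon(t)\le Ce^{-c(t_{l+1}-t)}\qquad(t_l\le t\le t').\tag{13}$$
Either $t'=t_{l+1}$ or $\int_{t_l}^{t'}\varepsilon=1$. In both cases $t_{l+1}-t'=O(1)$, by (13). Since $\log v$ and $\phi$ are Lipschitz, (b) and (13) extend up to $t_{l+1}$. There are finitely many stages, so (b) follows.

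Now (11) shows that $V=O(1)$ throughout each stage. Gronwall's inequality applied to (12) gives
$$V(t)\le C\big(e^{-c(t-t_l)}+e^{-c(t_{l+1}-t)}\big).$$
Pinsker's inequality yields (c).

**Step 5: The original time.** We have $d\tau/dt=1/\hat\lambda\le e^{C\|v\|^2}$. Since $\Phi$ is nondecreasing, (b) gives $\tau\le\Lambda s\exp(C\delta^{-2\Phi(s)})$ at $t=\Lambda s$. As $\Phi(s)>0$, this is the upper bound in (d).

For a large constant $C'$ and small $\delta$, (c) gives $\gamma(p)\ge\gamma_0/2$ on $[\Lambda s-C'-1,\Lambda s-C']$. On this interval $1/\hat\lambda\ge e^{\min_if_i}\ge\exp(c\delta^{-2\Phi(s)})$. This is the lower bound. ∎

### B.2 Proof of Corollary 4.2

For small $\Delta$, every example satisfies $0<z_{i1}<\dots<z_{id}$ and is negative on all other modes. Each $p_A$ with $\gamma_A>0$ is then one of $e_1,\dots,e_d$, and the margins of these vectors increase in that order.

After $s_0$, the slope of $\phi$ is within $\Delta$ of $\mu$. By Step 1 of Appendix A, $\zeta_k=\mu_k(\mu_k-\mu_1)/\mu_1^2+O(\Delta^2)$. Hence
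$$\phi_k(s)=\mu_ks-\frac{\mu_k^2}{\mu_1^2}+O(\Delta s)\qquad(s\ge s_0),\tag{14}$$
with constants depending only on $\mu$ and $\bar\rho$.

At $s=2\mu_j/\mu_1^2$, the main term equals $(\mu_j^2-(\mu_k-\mu_j)^2)/\mu_1^2$. For small $\Delta$, mode $j$ is thus the only maximizer. The current stage is supported on maximizers, so it is $e_j$. Every $e_j$ therefore occurs, and the increasing margins fix the order.

The function $\phi_j-\phi_d$ rises to $\zeta_d-\zeta_j$ at $s_0$ and does not increase afterwards. Theorem 4.1(b) gives the amplification estimate. When $\Delta=0$, (14) is exact. Lines $j$ and $j+1$ then cross at $s=(\mu_j+\mu_{j+1})/\mu_1^2$, at height $\mu_j\mu_{j+1}/\mu_1^2$. ∎

## C One Example: Proof of Theorem 4.3

We use the notation of Step 2 of Appendix A. Here $\nu(0)=\sqrt2\|\mu\|\alpha/\rho$. Put $\chi(t)=t/(2I(t))$, with $\chi(0)=\nu(0)/2$. By (5), $\log\beta_k$ equals $-2I(\mu_k-\chi)^2$ plus a term independent of $k$. So the dominant index is the one whose $\mu_k$ is nearest to $\chi$.

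Let $\pi_k=\mu_k^2u_k^2/\nu^2$, and recall that $h_k=\mu_k-\mu_k^2/\nu$. Then $(\log\nu)'=\sum_k\pi_kh_k$. At a zero of this derivative, $\dot h_k=0$ and $\dot\pi_k=2\pi_kh_k$. Hence at such a zero
$$(\log\nu)''=2\sum_k\pi_kh_k^2>0,$$
because at most one $h_k$ vanishes. So $\dot\nu$ changes sign at most once, from negative to positive. (Moon et al. obtain this fact from moment inequalities.)

The sign of $\dot\chi$ is that of $W=I-t/\nu$, which satisfies $W(0)=0$ and $\dot W=t\dot\nu/\nu^2$. Thus $\dot\chi$ also changes sign at most once, from negative to positive. For $\alpha>\alpha_c$, $u_1$ eventually grows exponentially, so $I$ is bounded and $\chi\to\infty$. Therefore $\chi$ decreases to its minimum $\chi_*(\alpha)$, possibly attained at $t=0$, and then increases to infinity.

The function $\chi$ is jointly continuous in $(t,\alpha)$ and strictly increasing in $\alpha$. By this monotonicity, it tends to infinity locally uniformly in $\alpha>\alpha_c$. Hence $\chi_*$ is continuous and strictly increasing.

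At $\alpha_c$ we have $\nu\to\mu_1$, so $\chi\to\mu_1/2$. It follows that $\lim_{\alpha\downarrow\alpha_c}\chi_*\le\mu_1/2$. If $\nu(0)>\mu_d$, then all $h_k$ stay positive, so $\alpha>\alpha_c$ and $\chi_*=\nu(0)/2$. Defining $\alpha^{(j)}$ by $\chi_*(\alpha^{(j)})=(\mu_j+\mu_{j+1})/2$ for $1\le j<d$ proves the theorem. ∎

**Remark C.1.** The bound in Theorem 4.5 of Moon et al. needs a smaller range than stated. At the right endpoint of that range, $\nu(0)=\mu_1+\mu_d$. For $t>0$ we then have
$$\dot\nu=\sum_k\pi_k\mu_k(\nu-\mu_k)>\mu_1(\nu-\mu_1).$$
Integrating $2(h_j-h_d)$ with $\nu$ as the variable gives, for $1<j<d$,
$$\sup_t\log\frac{\beta_j}{\beta_d}<2(\mu_d-\mu_j)\int_{\mu_1+\mu_d}^{\mu_j+\mu_d}\frac{\mu_j+\mu_d-\nu}{\mu_1\nu(\nu-\mu_1)}\,d\nu.$$
The right side evaluates to their $\log\mathrm{LB}_j(\alpha)$, so the bound fails at that endpoint.

## D Trapping and General Position

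### D.1 Proof of Theorem 4.4

**Step 1: A neighborhood of $v^*$ is absorbed in finite time.** Write $\bar1$ for the mirror of mode $1$, and ignore it if it is not in $K$. Since $\partial_k\mathcal L=-\lambda m_kv_k$, the Hessian $H=\nabla^2\mathcal L(v^*)$ is diagonal. Its entries are
$$H_{11}=(x^*)^2\,\partial_{b_1}^2\mathcal L>0,\qquad H_{kk}=-\lambda(v^*)m_k(v^*)\quad(k\ne1).$$
By Assumption 2.2(b), only $H_{\bar1\bar1}$ can vanish.

Let $\|v-v^*\|\le\rho^2$, with $\rho$ small. Suppose that $g=\nabla\mathcal L(v)\ne0$, and put $\bar g=g/\|g\|$. Since $m_{\bar1}=-m_1$ and $|v_{\bar1}|\le v_1$, we have $|g_{\bar1}|\le|g_1|$. Hence
$$\|H\bar g\|^2\ge h:=\tfrac12\min_{k\ne\bar1}H_{kk}^2>0.$$
Taylor's theorem gives $\nabla\mathcal L(v+\rho\bar g)=\rho H\bar g+O(\rho^2)$, with a constant depending only on the data. For small $\rho_0$, therefore,
$$\frac{d\|g\|}{d\tau}=-\bar g^\top\nabla^2\mathcal L(v)\,\nabla\mathcal L(v+\rho\bar g)=-\rho\|H\bar g\|^2+O(\rho^2)\le-\frac{\rho h}2.$$
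Also $\|dv/d\tau\|\le C\rho$. The length of a path inside this ball is thus at most $2C/h$ times its initial gradient norm. So there is a neighborhood $U$ of $v^*$ from which every solution stays in the ball and reaches $g=0$ in finite time.

For small $\rho_0$, throughout the ball we have $v_1\ne0$ and $m_k\ne0$ for $k\notin\{1,\bar1\}$. At the final point, these modes $k$ must vanish, and $m_1=0$. Strict convexity of the one-feature loss gives $b_1-b_{\bar1}=(x^*)^2/2$. This is the predictor of $v^*$.

**Step 2: Nearly critical solutions enter $U$.** Take $\rho_0<x^*/2$, and small enough for Theorem 3.1 to apply. On the segment $v=xe_1$ with $\rho<x<x^*$, we have $m_1>0$. The field is smooth near each point of this segment, and on the segment it reads
$$\dot x=m_1\big((x-\rho)e_1\big)\,(x-\rho).$$
The right side has a positive lower bound on $[(1+r)\rho,x^*]$. So the solution from $(1+r)\rho e_1$ enters $U$ in finite time, while still $x<x^*$.

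By Theorem 3.1, $v(T)\to(1+r)\rho e_1$ as $\delta\to0$. By continuous dependence, $v$ enters $U$ for all sufficiently small $\delta$. Step 1 completes the proof. ∎

### D.2 The Assumptions Hold Almost Everywhere

Among datasets for which $\mu$ has a positive entry, Assumption 2.1 and the conditions $z_{i1}\ne0$ exclude only finitely many hyperplanes. For each possible choice of the minor mode, $q(v^*)$ depends only on its column. So $m_k(v^*)=0$ is a nontrivial linear condition on the column of a different feature. This gives Assumption 2.2(b) almost everywhere.

For part (a), let $Z_A$ consist of the columns in $A$. If $\gamma_A>0$, the optimizers in (2) are the normalized solutions of the dual pair
$$\min\{\mathbf 1^\top b:Z_Ab\ge\mathbf 1,\ b\ge0\},\qquad\max\{\mathbf 1^\top q:Z_A^\top q\le\mathbf 1,\ q\ge0\}.$$
A nondegenerate optimal vertex of either program determines the solution of the other uniquely, by complementary slackness.

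A degenerate vertex gives a submatrix $M$ of $Z$ or $Z^\top$, with one more row than columns, such that $\det[M\ \ \mathbf 1]=0$. This submatrix involves no mirror pair. In the first program the supporting columns of a vertex are independent, and in the second two mirror constraints cannot both be tight. The determinant is therefore a nonzero polynomial in the data. There are finitely many such polynomials, and each vanishes on a null set. ∎
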